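\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{A counting proof of intransitivity for choice based on reinforcement learning with one-period memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Perepelitsa (2019) derived choice probabilities from the long-run behavior of a reinforcement learner with short memory. For one-period memory, logit choice, linear response and priors equal to expected payoffs, he showed that the induced preferences between lotteries are intransitive, so that Luce's choice axiom fails. We prove this theorem, for every value of the logit parameter, by writing down three lotteries with three equally likely outcomes each and counting the outcomes that fall below a threshold. The same count gives an Allais-type violation of the independence axiom. The formula for the equilibrium probabilities under one-period memory follows from a single detailed balance identity.
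\end{abstract}

\end{frontmatter}

\section{Introduction}

Theories of choice usually try to place the alternatives on one numerical scale. In economics the scale is the expected utility of Von Neumann and Morgenstern (1947), which requires preferences to be transitive and to satisfy the independence axiom. In psychology, where choice is treated as random, the corresponding requirement is the choice axiom of Luce (1959), or LCA. For positive choice probabilities on a finite set $T,$ it amounts to the existence of a function $v>0$ such that $i$ is selected from $S\subseteq T$ with probability
\begin{equation}
\label{scale}
P_S(i)=\frac{v(i)}{\sum_{j\in S}v(j)}.
\end{equation}

Choice probabilities can also be obtained from a dynamic process. Ragain and Ugander (2016) and Valkanova (2024) use stationary distributions of Markov chains on the alternatives. Perepelitsa (2019a, 2019b) considers a subject who adds the experience of the last $k$ trials to a fixed prior, and records how often each alternative is selected in the long run. This is the model RL($k$). The main theorem of Perepelitsa (2019b), stated there as Lemma 3, is that RL(1) with logit choice, linear response and priors equal to expected payoffs produces a strict cycle of preferences between lotteries. Thus a subject who starts out obeying \eqref{scale} ceases to obey it through learning.

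The original proof is local. It starts with two indifferent lotteries of equal mean whose switching probabilities have different derivatives under a shift of payoffs. An intermediate value argument supplies a third lottery with a slightly larger mean, and a perturbation is invoked to turn the indifferences into strict preferences. Finding the first two lotteries and carrying out the perturbation are left to the reader. Perepelitsa (2019a, section 3.4) sketches a related argument for a linear choice rule, also without an example. We know of no other proof.

We keep the arrangement of two equal means and one larger mean, but take the payoffs and the gap between the means to be large. Logit choice is then close to a best response, and the subject nearly follows a ``win-stay, lose-shift'' rule of the kind that goes back to Robbins (1952). A switching probability is approximately a proportion of bad outcomes, and the three strict preferences reduce to
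\[
0<\tfrac13,\qquad \tfrac13<\tfrac23,\qquad \tfrac23<1.
\]
No derivatives, intermediate values or perturbations are needed. Presenting a cycle by short lists of equally likely outcomes is borrowed from nontransitive dice, see Gardner (1970), although dice are compared by a different rule.

Section \ref{sec:model} describes the model and derives its equilibrium for $k=1$ by the standard method of detailed balance, see Kelly (1979). Section \ref{sec:pref} proves the theorem. The entire proof consists of Lemma \ref{lem:eq}, its special case \eqref{pref}, and section \ref{sec:cycle}. For completeness, the rest of section \ref{sec:pref} treats the other properties of these preferences found by Perepelitsa (2019b). The appendix proves convergence for every $k$ and, for bounded responses and a continuous choice rule, the return to LCA as $k\to\infty.$

\section{The $k$-period learning model}
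\label{sec:model}

\subsection{Response}

Each alternative $i$ in a finite set $T$ has a prior $U^0_i$ and a random reinforcement $R_i.$ The subject has a real-valued response function $u$ and a positive, non-decreasing scale function $\Phi,$ and is repeatedly offered a set $S\subseteq T$ of at least two alternatives.

At trial $n$ the subject selects $I_n\in S$ and registers a response $\xi_n,$ which is a fresh, independent sample of $u(R_i)$ if $I_n=i.$ The response strength $U^n_i$ is $U^0_i$ plus the average of the responses obtained from $i$ in the last $k$ trials. If there were none, $U^n_i=U^0_i.$ Given the history $\mathcal{F}_n$ of the first $n$ trials,
\begin{equation}
\label{rule}
\Prob(I_{n+1}=i\mid \mathcal{F}_n)=\frac{\Phi(U^n_i)}{\sum_{j\in S}\Phi(U^n_j)}.
\end{equation}
In particular, the first choice obeys \eqref{scale} with $v(i)=\Phi(U^0_i).$

\subsection{Equilibrium probabilities}

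The choice probabilities of RL($k$) are $\bar P_S(i)=\lim_{n\to\infty}\Prob(I_n=i).$ To compute them for $k=1,$ recall that a finite Markov chain with positive transition probabilities has a unique stationary distribution, which is the limit of its laws and of its empirical frequencies. The next lemma is formula (15) of Perepelitsa (2019b).

\begin{lemma}
\label{lem:eq}
Let $k=1,$ and put
\[
w_i=\Phi(U^0_i),\qquad
a_i=\E\left[\frac{1}{\Phi(U^0_i+u(R_i))+\sum_{j\in S\setminus\{i\}}w_j}\right].
\]
Then $\bar P_S(i)$ exists and is proportional to $w_i/a_i.$
\end{lemma}

\begin{proof}
The selections $I_n$ form a Markov chain with positive transition probabilities, and by \eqref{rule} it moves from $i$ to $j\ne i$ with probability $a_iw_j.$ The flow
\[
\frac{w_i}{a_i}\cdot a_iw_j=w_iw_j
\]
is symmetric in $i$ and $j,$ so the weights $w_i/a_i$ are stationary.
\end{proof}

\section{Binary preferences between lotteries}
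\label{sec:pref}

Let the alternatives be lotteries, that is, random payoffs with finite means. Throughout this section we use the specification of Perepelitsa (2019b):
\[
k=1,\qquad u(s)=s,\qquad U^0_A=\E[A],\qquad \Phi(s)=e^{s/\beta},\quad \beta>0.
\]
We write $A\succ B$ if $\bar P_{\{A,B\}}(A)>\bar P_{\{A,B\}}(B),$ and $A\succeq B$ for the weak inequality. By \eqref{rule}, the probability of leaving $A$ for $B$ is
\[
\ell(A,B)=\E\big[\sigma(A+\E[A]-\E[B])\big],\qquad \sigma(t)=\frac{1}{1+e^{t/\beta}}.
\]
In equilibrium the flows between $A$ and $B$ are equal, so the preferred lottery is the one less likely to be left:
\begin{equation}
\label{pref}
A\succ B\iff \ell(A,B)<\ell(B,A).
\end{equation}

\subsection{Intransitivity}
\label{sec:cycle}

\begin{theorem*}
For every $\beta>0$ there are lotteries $X,Y,Z,$ each taking at most two values, such that $X\succ Y,$ $Y\succ Z$ and $Z\succ X$ in the preferences \eqref{pref}. The equilibrium probabilities on $T=\{X,Y,Z\}$ therefore violate LCA.
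\end{theorem*}

\begin{proof}
Measure money in units of $2\beta,$ so that $\sigma(t)=1/(1+e^{2t}).$ Then
\begin{equation}
\label{step}
\big|\sigma(t)-\mathbf{1}_{\{t<0\}}\big|=\frac{1}{1+e^{2|t|}}<\frac16\qquad\text{for } |t|\ge1.
\end{equation}
Listing equally likely outcomes, take
\[
X=(1,1,1),\qquad Y=(-3,3,3),\qquad Z=(-3,-3,15).
\]
The means are $1,$ $1$ and $3,$ and the shifted outcomes are as follows.
\begin{center}
\begin{tabular}{@{}ccc@{}}
\toprule
$(A,B)$ & $A+\E[A]-\E[B]$ & proportion negative\\
\midrule
$(X,Y)$ & $(1,1,1)$ & $0$\\
$(Y,X)$ & $(-3,3,3)$ & $1/3$\\
\midrule
$(Y,Z)$ & $(-5,1,1)$ & $1/3$\\
$(Z,Y)$ & $(-1,-1,17)$ & $2/3$\\
\midrule
$(Z,X)$ & $(-1,-1,17)$ & $2/3$\\
$(X,Z)$ & $(-1,-1,-1)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{step}, $\ell(A,B)$ differs from the last column by less than $1/6.$ Hence
\begin{gather*}
\ell(X,Y)<\tfrac16<\ell(Y,X),\qquad
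\ell(Y,Z)<\tfrac12<\ell(Z,Y),\\
\ell(Z,X)<\tfrac56<\ell(X,Z),
\end{gather*}
which is the required cycle. A representation \eqref{scale} would give $v(X)>v(Y)>v(Z)>v(X),$ which is impossible.
\end{proof}

\subsection{Independence axiom}

The axiom says that a preference survives when both lotteries are mixed with a third in the same proportion. Perepelitsa (2019b) shows its failure by plotting indifference curves for an experiment in the style of Allais (1953). The pair $Y\succ Z$ gives an exact example for every $\beta.$ In the same units, mix each of them half and half with a sure payoff of zero:
\[
Y'=(-3,3,3,0,0,0),\qquad Z'=(-3,-3,15,0,0,0).
\]
Now $\E[Z']-\E[Y']=1.$ Four of the six outcomes of $Y'-1$ are negative, against two of $Z'+1,$ and all twelve are non-zero integers. By \eqref{step}, $\ell(Z',Y')<\frac12<\ell(Y',Z').$ Thus $Z'\succ Y',$ and the preference is reversed.

\subsection{Losses, gains and stochastic dominance}

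The remaining two properties are Lemmas 1 and 2 of Perepelitsa (2019b). We give his arguments in the present notation.

\begin{lemma}
For the preferences \eqref{pref}, the certainty equivalent of $A$ is at most $\E[A]$ if $A\ge0,$ and at least $\E[A]$ if $A\le0.$ If $A$ dominates $B$ in the sense of first order stochastic dominance, then $A\succeq B.$
\end{lemma}

\begin{proof}
Let $m=\E[A].$ The certainty equivalent is the zero of
\[
c\mapsto\ell(A,c)-\ell(c,A)=\E[\sigma(A+m-c)]-\sigma(2c-m),
\]
which increases strictly and continuously from $-1$ to $1.$ Its value at $m$ is $\E[\sigma(A)]-\sigma(m).$ Since $\sigma$ is convex on $[0,\infty)$ and concave on $(-\infty,0],$ this value is non-negative if $A\ge0$ and non-positive if $A\le0.$

If $A$ dominates $B,$ then $d=\E[A]-\E[B]\ge0.$ Since $\sigma$ decreases,
\[
\ell(A,B)=\E[\sigma(A+d)]\le\E[\sigma(B-d)]=\ell(B,A).\qedhere
\]
\end{proof}

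\section{Appendix}

We return to the general model of section \ref{sec:model}. Nothing below is used in the proof of the theorem.

\subsection{Convergence in RL($k$)}

Perepelitsa (2019b) works with a chain whose state is the list of the last $k$ selections. For $k\ge2$ one response influences several later selections, so we include the responses in the state.

We use Doeblin's theorem, see Meyn and Tweedie (1993, chapters 16 and 17). Suppose a Markov kernel $Q$ satisfies $Q^m(x,\cdot)\ge\varepsilon\nu$ for all states $x,$ with a fixed $m\ge1,$ $\varepsilon>0$ and probability measure $\nu.$ Then it has a unique invariant probability $\pi.$ From any initial state the law of the chain converges to $\pi$ in total variation, and time averages of bounded measurable functions converge almost surely to their $\pi$-means.

\begin{lemma}
For every $k,$ the limit $\bar P_S(i)$ exists and almost surely equals the long-run frequency of alternative $i.$
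\end{lemma}

\begin{proof}
The last $k$ pairs $(I_t,\xi_t)$ form a Markov chain, with kernel $Q.$ Choose $M$ so that $\gamma=\min_{j\in S}\Prob(|u(R_j)|\le M)>0.$ From any state, the next $k$ responses all lie in $[-M,M]$ with probability at least $\gamma^k.$ As long as all remembered responses lie there, each alternative is selected with probability at least
\begin{equation}
\label{delta}
\delta=\frac{\min_{j\in S}\Phi(U^0_j-M)}{\sum_{j\in S}\Phi(U^0_j+M)}>0.
\end{equation}
Fix $i,$ and let $\nu$ be the law of $k$ independent pairs $(i,\xi),$ where $\xi$ is distributed as $u(R_i)$ conditioned to lie in $[-M,M].$ Then $Q^{2k}(x,\cdot)\ge\gamma^k(\delta\gamma)^k\nu$ for all $x,$ and Doeblin's theorem applies.
\end{proof}

\subsection{The limit of long memory}

Perepelitsa (2019b) obtains the following limit informally from the law of large numbers. To make that argument rigorous, one must check that every alternative is sampled often enough.

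\begin{lemma}
Suppose that $\Phi$ is continuous and each $u(R_i)$ is bounded, with mean $m_i.$ As $k\to\infty,$ the probabilities $\bar P_S(i)$ converge to \eqref{scale} with $v(i)=\Phi(U^0_i+m_i).$
\end{lemma}

\begin{proof}
Let $M$ bound all $|u(R_j)|.$ The lower bound \eqref{delta} then holds at every trial and does not depend on $k.$ Fix $i$ and $n\ge k,$ and form the sums over $n-k<t\le n$
\begin{gather*}
N=\sum\mathbf{1}_{\{I_t=i\}},\qquad
N'=\sum\Prob(I_t=i\mid\mathcal{F}_{t-1})\ge\delta k,\\
D=\sum\mathbf{1}_{\{I_t=i\}}(\xi_t-m_i).
\end{gather*}
Both $N-N'$ and $D$ are sums of $k$ bounded martingale differences, so $\E[(N-N')^2]\le k$ and $\E[D^2]\le4M^2k.$ By Chebyshev's inequality, $N\ge\delta k/2$ and $|D|\le k^{2/3}$ outside an event of probability $O(k^{-1/3}),$ uniformly in $n.$ When both hold,
\[
|U^n_i-U^0_i-m_i|=\frac{|D|}{N}\le\frac{2}{\delta k^{1/3}}.
\]
The right-hand side of \eqref{rule} is a bounded continuous function of the response strengths. Hence its expectation $\Prob(I_{n+1}=i)$ tends to $v(i)/\sum_{j\in S}v(j)$ as $k\to\infty,$ uniformly in $n\ge k.$ The same is therefore true of $\bar P_S(i).$
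\end{proof}

\end{document}
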